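# Second-order Overflow Thresholds of Stationary Sources: A Characterization and a One-quarter Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prefix coding of stationary sources when the code symbols have unequal costs. For an i.i.d. source with finite information variance, the least cost threshold that is exceeded with probability at most $\varepsilon$ is $na+\sqrt n f(\varepsilon)+o(\sqrt n)$, where $f$ is a Gaussian quantile function. We characterize all real-valued functions $f$ for which some stationary source has such an expansion. The criterion is a coupling condition that expresses the submodularity of self-information. Every function satisfying it is attained by a six-letter source that is a stationary coding of an i.i.d. process.

We also prove a sharp converse that does not require the expansion to exist. If the second-order threshold of a stationary source is finite for all $0<\varepsilon<1$, then it is nonnegative for all $\varepsilon<1/4$. There is a source whose threshold is finite throughout and negative for every $\varepsilon>1/4$. Its threshold is the quantile function of a stable law of index $2/3$.

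## I. Introduction

The overflow probability of a variable-length code is the probability that a codeword exceeds a given budget. Merhav [2] studied it for codeword length, and Uchida and Han [3] for codeword cost. Nomura [1] determined the optimal first-order and second-order cost thresholds of a general source in terms of its information spectrum. His formula parallels Hayashi's formula for fixed-length codes [6].

A general formula does not tell us which thresholds actually occur, and the familiar evaluations are built from the normal distribution. This is so for i.i.d. and Markov sources [4], [5], [8], and for sources that satisfy the mixing hypotheses of Ibragimov [9], Philipp and Stout [10], or Haydn [11]. Nomura and Han [7] and Nomura [1] went on to mixtures of i.i.d. sources, motivated by the ergodic decomposition of stationary sources. This leads to two questions. Which second-order thresholds can a stationary source have? Is there a quantitative law that they all obey?

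We answer the first question for sources whose normalized thresholds converge to a real-valued function of $\varepsilon$. The only obstruction is the pointwise form of the nonnegativity of conditional mutual information (Theorem 5.1). Every function that passes this test is attained by an ergodic source on six letters, indeed by a stationary coding of an i.i.d. process. Nonergodicity and infinite alphabets therefore produce no further functions.

For the second question, recall that a negative second-order threshold means coding below the first-order limit by an amount of order $\sqrt n$. Under the Gaussian approximation this requires $\varepsilon>1/2$. We show that, over all stationary sources with finite second-order thresholds, the critical overflow probability is exactly $1/4$ (Theorems 6.1 and 6.2). The converse assumes neither ergodicity nor convergence.

The closest earlier results concern sums of stationary random variables. Thouvenot and Weiss [12] showed that every law is a limit of normalized ergodic sums, and Aaronson and Weiss [13] treated positive summands. Their normalizing constants are linear or are constructed together with the process. Here the normalization $\sqrt n$ is prescribed, self-information is not additive, and not every law occurs. Our use of an odometer, and of a gradual passage from one scale to the next, is in the spirit of [13].

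The additive case of our criterion is closely related to self-similar processes with stationary increments [14], whose marginals were studied by O'Brien and Vervaat [15]. Non-Gaussian terms of order $\sqrt n$ appear in the relative complexity of random walks in random scenery [16]. Dębowski [17] used repeated bits to produce power-law mutual information, and we use the same device. Our converse applies Hilbert's inequality much as it is applied to triangular truncation [18].

Section II fixes the notation, and Section III translates threshold expansions into limit laws. Section IV introduces the criterion and three lemmas. Section V proves the characterization and evaluates it for several families. Section VI proves the one-quarter law, and Section VII concludes. The main construction is in the Appendix.

## II. Overflow Thresholds of Stationary Sources

### A. Prefix codes with codeword cost

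A source $\mathbf X=(X_t)_{t\in\mathbb Z}$ is a stationary process on a countable alphabet $\mathcal X$. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\Rightarrow$ for convergence in distribution. Put
$$
\imath(s,t)=-\log P_{X_{s+1}^t}(X_{s+1}^t),\qquad \imath(s,s)=0,\qquad \imath(X^n)=\imath(0,n).
$$

Each symbol $u$ of the code alphabet $\mathcal U=\{1,\dots,K\}$, $K\ge2$, has a cost $0<c(u)<\infty$. The cost of a word is the sum of the costs of its symbols. The *cost capacity* $\alpha_c>0$ is defined by $\sum_u2^{-\alpha_c c(u)}=1$. The cost function is fixed throughout, and all encoders $\varphi_n:\mathcal X^n\to\mathcal U^*$ are lossless prefix encoders. The overflow probability at threshold $\eta$ is
$$
\varepsilon_n(\varphi_n,\eta)=\Pr\{c(\varphi_n(X^n))>\eta\}.
$$

A finite-alphabet source is a *B-process* if it is a stationary coding of an i.i.d. process. B-processes are ergodic. We use two facts from Ornstein's theory [20, Chapter IV]. First, a finite-alphabet stationary coding of an irreducible aperiodic finite-state Markov chain is a B-process. Second, a $\bar d$-limit of B-processes on a fixed finite alphabet is a B-process.

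### B. Second-order thresholds and profiles

**Definition 2.1 ([1]).** For $a>0$ and $0<\varepsilon<1$, the *second-order threshold* $L(\varepsilon,a|\mathbf X)$ is the infimum of the numbers $y$ for which some encoders satisfy
$$
\limsup_{n\to\infty}\varepsilon_n(\varphi_n,na+y\sqrt n)\le\varepsilon .
$$

Let $\eta_n^*(\varepsilon)$ be the infimum of the $\eta>0$ such that $\varepsilon_n(\varphi_n,\eta)\le\varepsilon$ for some $\varphi_n$.

**Definition 2.2.** Let $f:(0,1)\to\mathbb R$ be nonincreasing and right-continuous. A source has *profile* $f$ at rate $a$ if
$$
\eta_n^*(\varepsilon)=na+\sqrt n\,f(\varepsilon)+o(\sqrt n)
$$
at every continuity point of $f$. We denote by $\nu_f$ the law of $f$ under the uniform distribution on $(0,1)$.

The map $f\mapsto\nu_f$ is a bijection onto the probability laws on $\mathbb R$. Its inverse is $f(\varepsilon)=\inf\{y:\nu_f((y,\infty))\le\varepsilon\}$.

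## III. Relationship between Profiles and the Information Spectrum

Set
$$
Z_n=\frac{\imath(X^n)-n\alpha_c a}{\alpha_c\sqrt n}.
$$
Nomura [1, Section VI-A] proved that
$$
L(\varepsilon,a|\mathbf X)=\inf\Big\{y:\limsup_{n\to\infty}\Pr\{Z_n\ge y\}\le\varepsilon\Big\}. \tag{1}
$$
His proof rests on two bounds [1, Section IV]. For all $\eta,z>0$,
$$
\varepsilon_n(\varphi_n,\eta)\le\Pr\{\imath(X^n)\ge\alpha_c\eta+\log z\}+Cz\quad\text{for some }\varphi_n, \tag{2}
$$
$$
\varepsilon_n(\varphi_n,\eta)\ge\Pr\{\imath(X^n)\ge\alpha_c\eta-\log z\}-z\quad\text{for every }\varphi_n, \tag{3}
$$
where $C$ depends only on the cost function.

**Lemma 3.1.** *A source has profile $f$ at rate $a$ if and only if $Z_n\Rightarrow\nu_f$. In that case $L(\varepsilon,a|\mathbf X)=f(\varepsilon)$ for all $0<\varepsilon<1$.*

*Proof.* Let $q_n(\varepsilon)=\inf\{y:\Pr\{Z_n>y\}\le\varepsilon\}$, and take $z=1/n$ in (2) and (3). For each small $\delta>0$ and all large $n$,
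$$
q_n(\varepsilon+\delta)-\delta\le\frac{\eta_n^*(\varepsilon)-na}{\sqrt n}\le q_n(\varepsilon-\delta)+\delta .
$$
Hence the source has profile $f$ exactly when $q_n\to f$ at the continuity points of $f$. This is equivalent to $Z_n\Rightarrow\nu_f$. The last assertion follows from (1). ∎

## IV. Admissible Laws and Three Lemmas

A real function $\xi(i,j)$, defined for integers $0\le i\le j\le R$, is called *submodular* if $\xi(i,i)=0$ and
$$
\xi(i,l)+\xi(j,k)\le\xi(i,k)+\xi(j,l)\qquad(i\le j\le k\le l). \tag{4}
$$
The case $j=k$ is subadditivity. An *additive* function, $\xi(i,j)=x_j-x_i$, satisfies (4) with equality.

**Definition 4.1.** A probability law $\nu$ on $\mathbb R$ is *admissible* if, for every $R\ge1$, there is a random submodular function $\xi$ on $\{0,\dots,R\}$ such that
$$
\xi(i,j)/\sqrt{j-i}\ \text{ has law }\nu\quad\text{for all }0\le i<j\le R .
$$

For each $R$, this asks for a coupling of finitely many dilates of $\nu$ subject to finitely many linear inequalities. The coupling need not be stationary, and the couplings for different $R$ need not be consistent. Admissibility is preserved by positive dilations and by finite mixtures.

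The first lemma is a standard change-of-measure bound.

**Lemma 4.1.** *For $s\le t\le u\le v$ and $x>0$,*
$$
\Pr\{\imath(s,v)+\imath(t,u)>\imath(s,u)+\imath(t,v)+x\}\le2^{-x}.
$$

*Proof.* Let $\Delta=\imath(s,v)+\imath(t,u)-\imath(s,u)-\imath(t,v)$. Let $\mathbf x,\mathbf y,\mathbf z$ range over the values of the three consecutive blocks, with $P(\mathbf y)>0$. Then
$$
E\,2^{\Delta}\le\sum_{\mathbf x,\mathbf y,\mathbf z}\frac{P(\mathbf{xy})P(\mathbf{yz})}{P(\mathbf y)}=1 .
$$
Markov's inequality completes the proof. ∎

The second lemma is the core of the direct part.

**Lemma 4.2.** *For every admissible law $\nu$ there is a stationary source $\mathbf V$ on $\{0,1\}^2$ such that $(\imath(V^n)-n)/\sqrt n\Rightarrow\nu$.*

*Proof.* See the Appendix. ∎

The third lemma limits how often a sequence of restricted range can decrease, when all distances are counted on a logarithmic scale.

**Lemma 4.3.** *Let $0<u<v$ and $g(x)=\frac2\pi\big(\arctan\frac xu-\arctan\frac xv\big)$. Then $|g|\le1$, and for all real $x_1,\dots,x_n$,*
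$$
\sum_{1\le s<t\le n}\frac{g(x_s-x_t)}{t-s}\le n\ln\frac vu .
$$

*Proof.* The two arctangents have the same sign, so $|g|\le1$. Hilbert's inequality with Schur's constant (see [19]) states that, for complex $z_1,\dots,z_n$,
$$
\Big|\sum_{s\ne t}\frac{z_s\overline{z_t}}{t-s}\Big|\le\pi\sum_s|z_s|^2 .
$$
Taking $z_s=e^{\mathrm i\theta x_s}$ gives
$$
\sum_{s<t}\frac{\sin\theta(x_s-x_t)}{t-s}\le\frac{\pi n}2 .
$$
Multiply by the nonnegative weight $\frac2\pi(e^{-u\theta}-e^{-v\theta})/\theta$ and integrate over $\theta>0$. The claim follows from
$$
\int_0^\infty e^{-u\theta}\frac{\sin\theta x}{\theta}\,d\theta=\arctan\frac xu,\qquad
\int_0^\infty\frac{e^{-u\theta}-e^{-v\theta}}{\theta}\,d\theta=\ln\frac vu. \qquad∎
$$

## V. Characterization of Second-order Profiles

### A. General characterization

**Theorem 5.1.** *Let $f:(0,1)\to\mathbb R$ be nonincreasing and right-continuous. The following are equivalent.*

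1. *Some stationary source on a countable alphabet has profile $f$ at some rate.*
2. *The law $\nu_f$ is admissible.*
3. *Some B-process on six letters, with entropy rate two bits, has profile $f$ at rate $2/\alpha_c$.*

No moment condition is imposed on $\nu_f$.

*Proof.* Statement 3 clearly implies statement 1.

**(Direct Part: 2 implies 3.)** Let $\nu$ be $\nu_f$ dilated by the factor $\sqrt2\,\alpha_c$, and let $\mathbf V$ be the source of Lemma 4.2. The Appendix constructs it in the form
$$
V_j=\Psi\big(\tau+j,\ (U_{j+i},U'_{j+i})_{i\in\mathbb Z}\big). \tag{5}
$$
Here $\Psi$ is measurable, $\tau$ is a uniformly distributed 2-adic integer, and the $U_j,U'_j$ are independent fair bits, independent of $\tau$. We remove the periodic components of $\mathbf V$ by a random time change.

Let $B_t,D_t$ $(t\in\mathbb Z)$ be further independent fair bits. Define $S_0=0$ and $S_t-S_{t-1}=B_t$, and put
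$$
X_t=\begin{cases}(1,V_{S_t})&\text{if }B_t=1,\\ (0,(D_t,0))&\text{if }B_t=0.\end{cases}
$$
This process has six letters. The word $X^n$ consists of $B^n$, the word $V^{S_n}$, and $n-S_n$ independent fair bits. Writing $J_m=\imath(V^m)-m$, we obtain
$$
\imath(X^n)=2n+J_{S_n}.
$$
The variable $S_n$ is independent of $\mathbf V$, and $S_n/n\to1/2$. Lemma 4.2 therefore gives $Z_n\Rightarrow\nu_f$ with $a=2/\alpha_c$.

It remains to show that $\mathbf X$ is a B-process. We realize the bits in another way. Let $E_t,E'_t$ be independent fair bits, independent of $(\tau,B)$. Almost surely, each integer $j$ equals $S_t$ for exactly one $t$ with $B_t=1$. For this $t$, set $(U_j,U'_j)=(E_t,E'_t)$. When $B_t=0$, set $D_t=E_t$. This does not change the law of $\mathbf X$.

By (5), $\mathbf X$ is now a stationary coding of the stationary process
$$
(B_t,\ E_t,\ E'_t,\ \tau+S_t)_{t\in\mathbb Z}.
$$
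Reducing the last coordinate modulo $2^m$ gives an irreducible aperiodic finite-state Markov chain. As $m\to\infty$, the $\sigma$-fields of these chains increase to that of the whole process. Thus $X_0$ can be approximated, with arbitrarily small error probability, by a function of one of the chains. So $\mathbf X$ is a $\bar d$-limit of their stationary codings, and hence a B-process.

The entropy rate is two bits because $\imath(X^n)/n\to2$ in probability. Lemma 3.1 gives statement 3.

**(Converse Part: 1 implies 2.)** By Lemma 3.1, $Z_n\Rightarrow\nu_f$. Fix $R$ and set
$$
\xi_n(i,j)=\frac{\imath(in,jn)-(j-i)n\alpha_ca}{\alpha_c\sqrt n},\qquad 0\le i\le j\le R .
$$
By stationarity, $\xi_n(i,j)$ has the law of $\sqrt{j-i}\,Z_{(j-i)n}$ when $i<j$. The vectors $\xi_n$ are therefore tight, and any subsequential limit $\xi$ has the marginals required in Definition 4.1.

The centering terms cancel in (4). By Lemma 4.1, $\xi_n$ violates a given instance of (4) by more than $\delta$ with probability at most $2^{-\alpha_c\delta\sqrt n}$. Hence $\xi$ is almost surely submodular. ∎

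### B. Computation for special families

Call $f$ *attainable* if it satisfies the conditions of Theorem 5.1. The criterion treats the two sides of zero very differently. Below, $\Phi$ is the standard normal distribution function.

**Corollary 5.1.** *Let $f:(0,1)\to\mathbb R$ be nonincreasing and right-continuous.*

1. *If $f\ge0$, then $f$ is attainable.*
2. *If $f$ is attainable, then it is strictly decreasing on $\{f<0\}$. In particular, a function with finitely many values is attainable if and only if it is nonnegative.*
3. *If $f$ is attainable and integrable, then $\int_0^1f(\varepsilon)\,d\varepsilon\ge0$.*
4. *For $\sigma\ge0$, the function $\mu+\sigma\Phi^{-1}(1-\varepsilon)$ is attainable if and only if $\mu\ge0$.*

*Proof.* 1) Let $Y\ge0$ have law $\nu_f$. Then $\xi(i,j)=Y\sqrt{j-i}$ is submodular, by concavity of the square root.

2) We must show that $\nu_f$ has no negative atom. Suppose that $\nu_f(\{y\})=p>0$ with $y<0$, and take $\xi$ from Definition 4.1 with $R=2m-1$. Join $i<m$ to $k\ge m$ by an edge when $\xi(i,k)=y\sqrt{k-i}$. Some realization has at least $pm^2$ edges.

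A bipartite graph on $m+m$ vertices without a four-cycle has $O(m^{3/2})$ edges [21]. For large $m$ there is thus a four-cycle, with vertices $i<j<k<l$. Dividing (4) by $y$ gives
$$
\sqrt{l-i}+\sqrt{k-j}\ge\sqrt{k-i}+\sqrt{l-j},
$$
which contradicts strict concavity.

3) Let $\mu=\int f$. Taking expectations in $\xi(0,2)\le\xi(0,1)+\xi(1,2)$ gives $\sqrt2\,\mu\le2\mu$.

4) Necessity follows from 3). For sufficiency, take $\xi(i,j)=\mu\sqrt{j-i}+\sigma\sum_{i<p\le j}G_p$ with independent standard normal variables $G_p$. ∎

**Remark 5.1.** Finite mixtures of centered normal laws are admissible. The threshold found in [1, Section VI-C, Case I] for a nonergodic mixture of two i.i.d. sources is therefore also the threshold of a B-process.

## VI. The One-quarter Law

### A. Converse for stationary sources

In this subsection the source need not have a profile.

**Theorem 6.1.** *Let $\mathbf X$ be a stationary source on a countable alphabet, and let $a>0$. Suppose that $L(\varepsilon,a|\mathbf X)$ is finite for every $0<\varepsilon<1$. Then*
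$$
L(\varepsilon,a|\mathbf X)\ge0\qquad\text{for every }0<\varepsilon<\tfrac14 .
$$

*Proof.* Write $L(\cdot)=L(\cdot,a|\mathbf X)$ and suppose that $L(\varepsilon)<0$. We show that $\varepsilon\ge1/4$.

Fix a small $\delta>0$. We apply (1) to the three facts $L(\varepsilon)<0$, $L(\delta/2)<\infty$ and $L(1-\delta)>-\infty$. They give $\gamma>0$, $d_0$ and $M\ge1$ such that
$$
\Pr\{Z_d\ge-\gamma\}\le\varepsilon+\delta\quad\text{for all }d\ge d_0, \tag{6}
$$
$$
\Pr\{Z_d\ge M\}\le\delta\quad\text{for all }d\ge1, \tag{7}
$$
$$
\Pr\{Z_n<-M\}\le\delta\quad\text{for infinitely many }n. \tag{8}
$$
In (7), the finitely many small values of $d$ are covered by enlarging $M$.

Put $\zeta(s,t)=\imath(s,t)/\alpha_c-(t-s)a$. For $s<t$, this has the law of $\sqrt{t-s}\,Z_{t-s}$. Let $D=\alpha_c^{-1}\log(1/\delta)$. Lemma 4.1 with an empty middle block gives
$$
\Pr\{\zeta(0,t)>\zeta(0,s)+\zeta(s,t)+D\}\le\delta\qquad(0\le s\le t). \tag{9}
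$$
Enlarge $d_0$ so that $\gamma\sqrt{d_0}\ge D+1$.

Take a large $n$ satisfying (8), and set $x_t=\zeta(0,t)$ for $1\le t\le n$. Fix $s<t$ with $t-s\ge d_0$. We have three estimates.

- By (6) and (9), $x_s-x_t\ge-\zeta(s,t)-D\ge1$, except with probability at most $\varepsilon+2\delta$.
- By (7), $x_s\le M\sqrt n$, except with probability at most $\delta$.
- By (7), (8) and (9), $x_t\ge\zeta(0,n)-\zeta(t,n)-D\ge-3M\sqrt n$, except with probability at most $3\delta$.

Together they give
$$
\Pr\{1\le x_s-x_t\le4M\sqrt n\}\ge1-\varepsilon-6\delta .
$$

Apply Lemma 4.3 with $u=\delta$ and $v=4M\sqrt n/\delta$. Then $g\ge1-2\delta$ on $[1,4M\sqrt n]$, and $g\ge-1$ everywhere. Consequently,
$$
E\,g(x_s-x_t)\ge1-2\varepsilon-14\delta\qquad(t-s\ge d_0).
$$
The weights $1/(t-s)$ of these pairs sum to $n\ln n+O(n)$. The weights of the remaining pairs sum to $O(n)$. Taking expectations in Lemma 4.3 yields
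$$
(1-2\varepsilon-14\delta)\,n\ln n\le\tfrac12\,n\ln n+O(n).
$$
Let $n\to\infty$ along (8), and then let $\delta\to0$. We obtain $1-2\varepsilon\le1/2$. ∎

**Remark 6.1.** The finiteness hypothesis cannot simply be dropped. Consider the mixed source of [1, Section VI-C, Case II], and let its component of larger entropy have weight $w$ and positive information variance. At the rate of that component, the threshold is negative for $w/2<\varepsilon<w$, and $w$ may be arbitrarily small. For $\varepsilon>w$ the threshold is $-\infty$.

### B. Computation for an extremal source

**Theorem 6.2.** *There is a B-process $\mathbf X$ on six letters, with entropy rate two bits, such that $L(\varepsilon,2/\alpha_c|\mathbf X)$ is finite for every $0<\varepsilon<1$ and*
$$
L(\varepsilon,2/\alpha_c|\mathbf X)<0\qquad\text{for every }\tfrac14<\varepsilon<1 .
$$
*This source has a profile $f$, and $\nu_f$ is a strictly stable law of index $2/3$ and skewness $-1/3$.*

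*Proof.* We use a particular linear fractional stable motion (see [22]). Let $\{(x_j,m_j)\}$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $m^{-5/3}\,dx\,dm$. For integers $s<t$, put
$$
h_{s,t}(x)=\frac1{t-x}-\frac1{s-x}=\frac{t-s}{(x-s)(t-x)},\qquad
\xi(s,t)=\sum_jm_jh_{s,t}(x_j).
$$

The terms of this series form a Poisson process on $\mathbb R\setminus\{0\}$. Its intensity on the positive and the negative half-line is, respectively,
$$
\Big(\int(h_{s,t})_\pm^{2/3}\,dx\Big)|y|^{-5/3}\,dy=(t-s)^{1/3}C_\pm\,|y|^{-5/3}\,dy .
$$
In terms of the beta function,
$$
C_+=\int_0^1\frac{dx}{(x(1-x))^{2/3}}=\mathrm B(\tfrac13,\tfrac13),\qquad
C_-=2\int_0^\infty\frac{dx}{(x(1+x))^{2/3}}=2\,\mathrm B(\tfrac13,\tfrac13).
$$
Since $\int\min(1,|y|)\,|y|^{-5/3}dy<\infty$, the series converges absolutely almost surely. The law $\nu$ of $\xi(0,1)$ is strictly stable, with index $\alpha=2/3$ and skewness
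$$
\beta=\frac{C_+-C_-}{C_++C_-}=-\frac13 .
$$

Multiplying the intensity by $(t-s)^{1/3}$ dilates this law by $(t-s)^{1/(3\alpha)}=\sqrt{t-s}$. Thus $\xi(s,t)/\sqrt{t-s}$ has law $\nu$ for all $s<t$. The function $\xi$ is additive, so $\nu$ is admissible.

By Zolotarev's formula [23], a strictly stable law of index $\alpha\ne1$ and skewness $\beta$ gives the positive half-line the mass $\frac12+\frac1{\pi\alpha}\arctan(\beta\tan\frac{\pi\alpha}2)$. Hence
$$
\nu((0,\infty))=\frac12+\frac3{2\pi}\arctan\Big(-\frac1{\sqrt3}\Big)=\frac14 .
$$
The distribution function of $\nu$ is continuous. So the function $f$ with $\nu_f=\nu$ is negative for every $\varepsilon>1/4$. Theorem 5.1 and Lemma 3.1 complete the proof. ∎

**Remark 6.2.** The constant $1/4$ remains optimal among bounded profiles. Let $\psi$ be the continuous 1-periodic function that rises linearly from $0$ to $1$ on $[0,\kappa]$ and falls linearly on $[\kappa,1]$. Let $\Theta$ and $\phi_j$ $(j\in\mathbb Z)$ be independent and uniform on $[0,1]$. With $q>1$ and $\ell_j=q^{j+\Theta}$, set
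$$
\xi(s,t)=\sum_j\sqrt{\ell_j}\,\big(\psi(t/\ell_j+\phi_j)-\psi(s/\ell_j+\phi_j)\big).
$$
This function is additive. The law of $\xi(s,t)/\sqrt{t-s}$ has bounded support and does not depend on $s,t$.

Now let $q\to\infty$. When $\Theta<1/2$, the term $j=0$ dominates $\xi(0,1)$, and it is negative with limiting probability $1-\kappa$. When $\Theta>1/2$, the term $j=-1$ dominates. It is negative with limiting probability $1/2$, because $q^{1-\Theta}$ becomes uniform modulo one. Thus $\Pr\{\xi(0,1)<0\}\to3/4-\kappa/2$, and $\kappa$ may be arbitrarily small.

## VII. Concluding Remarks

We have characterized the real-valued second-order profiles of stationary sources. Among stationary sources with finite second-order thresholds, we have also shown that $1/4$ is the critical overflow probability for a negative threshold. Neither answer depends on the symbol costs.

The proofs use the coding problem only through (1)–(3). They therefore also apply to the error probability of fixed-length codes, for which the same relations hold with $\alpha_c=1$ (see [6]).

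Two questions remain open. Admissibility is an infinite sequence of finite coupling conditions, and we have no closed-form description of it. Also, Theorem 5.1 does not describe thresholds that take infinite values or that arise only as upper limits, although Theorem 6.1 constrains the latter when they are finite.

## Appendix: Proof of Lemma 4.2

We begin with one fair bit at every position, and then add, delete and repeat bits. The changes are grouped into *bands*, each responsible for a range of block lengths. Within its range, a band imitates a submodular function from Definition 4.1. The boundary between consecutive ranges varies slowly in time, so that any given block length is rarely close to a boundary.

Constants in $O(\cdot)$ do not depend on the band, the block or $n$.

**Step 1: Bounded finite models.** Let $d$ denote the bounded Lipschitz distance, defined by 1-Lipschitz test functions with values in $[-1,1]$. We claim that there are numbers $\delta_r\to0$ and powers of two $N_r$ with the following property. For all integers $r\ge1$ and $R\le4^r$, there is a list $\xi_0^{r,R},\dots,\xi_{N_r-1}^{r,R}$ of submodular functions on $\{0,\dots,R\}$ such that
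$$
|\xi_m^{r,R}(i,j)|\le3r\sqrt R, \tag{A.1}
$$
and, for $m$ uniformly distributed and every $i<j$,
$$
d\big(\text{law of }\xi_m^{r,R}(i,j)/\sqrt{j-i},\ \nu\big)\le\delta_r. \tag{A.2}
$$

To prove this, take $\xi$ from Definition 4.1. Call an index $i$ *good* if $|\xi(0,i)|$ and $|\xi(i,R)|$ are both at most $r\sqrt R$. If $0$ is not good, put $\tilde\xi=0$. Otherwise, let $\pi(i)$ be the largest good index not exceeding $i$, and put $\tilde\xi(i,j)=\xi(\pi(i),\pi(j))$. Since $\pi$ is nondecreasing, $\tilde\xi$ is submodular.

For $i\le j$, inequality (4) gives
$$
\xi(0,R)-\xi(0,i)-\xi(j,R)\le\xi(i,j)\le\xi(0,j)+\xi(i,R)-\xi(0,R).
$$
Applying this to good indices shows that $|\tilde\xi|\le3r\sqrt R$. Moreover, $\tilde\xi(i,j)=\xi(i,j)$ when $0,i,j$ are all good. This fails with probability at most $5\nu(\{|y|>r\})$.

Now draw independent copies of $\tilde\xi$. Empirical laws converge almost surely, and for fixed $r$ there are only finitely many triples $(R,i,j)$. A sufficiently long sample therefore gives the lists, with $\delta_r=10\nu(\{|y|>r\})+1/r$.

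**Step 2: Decomposition of a submodular function.** We use the standard representation of a Monge array by its second differences [24]. For $1\le p\le R$ and $p<q\le R$, put
$$
y_p=\xi(p-1,p),\qquad
w_{pq}=\xi(p-1,q-1)+\xi(p,q)-\xi(p-1,q)-\xi(p,q-1).
$$
Then $w_{pq}\ge0$ by (4). Telescoping in $p$ gives
$$
\sum_{i<p<q}w_{pq}=y_q-\xi(i,q)+\xi(i,q-1).
$$
Summing over $q$, we obtain
$$
\xi(i,j)=\sum_{i<p\le j}y_p-\sum_{i<p<q\le j}w_{pq}. \tag{A.3}
$$
The telescoped identity and its mirror image also show that every row sum and every column sum of $(w_{pq})$ is at most $3\max|\xi|$.

**Step 3: Bands, blocks and cells.** Choose $r_0=1$ and $r_{k+1}\in\{r_k,2r_k\}$ with $r_k\to\infty$. Let the growth be so slow that $2^{r_k}\le k$ and $N_{r_k}\le k$ for all large $k$. Put $b_k=r_0+\dots+r_{k-1}$. Then $b_k/k\to\infty$ and $b_k=O(k\log k)$.

For $t\in\mathbb Z$, define
$$
\lambda_k(t)=b_k+\big(\lfloor t/2^{b_{k+2}}\rfloor\bmod r_k\big),\qquad
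m_k(t)=\lfloor t/2^{b_{k+3}}\rfloor\bmod N_{r_k}.
$$
Thus $b_k\le\lambda_k<b_{k+1}$. The function $\lambda_k$ depends only on the binary digits of $t$ in positions $[b_{k+2},b_{k+3})$. The function $m_k$ depends only on digits in positions $b_{k+3}$ and above.

We use bands $k\ge k_0$, where $k_0$ is large enough for the estimates below. A *dyadic interval* of length $2^b$ is a set $[j2^b,(j+1)2^b)\cap\mathbb Z$ with $j\in\mathbb Z$. On each dyadic interval of length $2^{b_{k+1}}$, the functions $\lambda_{k-1}$, $\lambda_k$ and $m_k$ are constant.

Cut each such interval into *$k$-blocks* of length $\Lambda=2^{\lambda_k}$. Cut each block into *cells* of length $\ell=2^{\lambda_{k-1}}$, numbered $1,\dots,R$. We have
$$
R=\Lambda/\ell\le4^{r_k}\le k^2 .
$$
Attach to the block the function $\xi=\xi_{m_k}^{r_k,R}$. The first $\lfloor\ell^{3/4}\rfloor$ positions of a cell form its *head*.

**Step 4: Definition of the source.** Consider one $k$-block, with $y_p,w_{pq}$ as in Step 2. Put
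$$
W_{pq}=\lfloor\sqrt\ell\,w_{pq}\rfloor,\qquad
Y_p=\lfloor\sqrt\ell\,y_p\rfloor\ \ (p\ge2),\qquad
Y_1=\sum_{p<q}W_{pq}-\sum_{p\ge2}Y_p,
$$
and define
$$
\Xi(i,j)=\sum_{i<p\le j}Y_p-\sum_{i<p<q\le j}W_{pq}.
$$
By the choice of $Y_1$ and by (A.3),
$$
\Xi(0,R)=0,\qquad|\Xi(i,j)-\sqrt\ell\,\xi(i,j)|\le R^2\quad(1\le i\le j\le R). \tag{A.4}
$$

Let $e_p=|Y_p|+\sum_{q>p}W_{pq}+\sum_{q<p}W_{qp}$. Note that $R^2\le k^4\le\sqrt\Lambda$ and $Y_1=\sum_{q>1}W_{1q}-\Xi(1,R)$. Together with (A.1), (A.4) and Step 2, these give
$$
e_p=O(r_k\sqrt\Lambda),\qquad\Xi(i,j)=O(r_k\sqrt\Lambda)\qquad\text{for all }p\text{ and all }0\le i\le j\le R. \tag{A.5}
$$

In cell $p$, select the first $e_p$ positions that are congruent to $2^k$ modulo $2^{k+1}$. They lie in the head, because
$$
2^{k+1}e_p=O(2^kk^2\sqrt\ell),\qquad \ell\ge2^{b_{k-1}},\qquad b_{k-1}/k\to\infty .
$$
Different bands select disjoint positions. Give the selected positions the following roles, in a fixed order.

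- If $Y_p>0$, then $Y_p$ of them are *double*.
- If $Y_p<0$, then $|Y_p|$ of them are *blank*.
- For each $p<q$, $W_{pq}$ selected positions of cell $p$ are paired one-to-one with $W_{pq}$ selected positions of cell $q$. The later member of each pair is a *copy*.

Each selected position is used exactly once. The arrangement of band $k$ is periodic, with period $P_k=2^{b_{k+3}}N_{r_k}$, a power of two.

Let $\tau$ be a uniform 2-adic integer, so that its binary digits are independent fair bits. By periodicity, each band can be shifted by $\tau$. Give time $t$ the role of position $\tau+t$. With independent fair bits $U_t,U'_t$, define
$$
V_t=\begin{cases}
(U_t,U'_t)&\text{if $t$ is double},\\
(0,0)&\text{if $t$ is blank},\\
(U_s,0)&\text{if $t$ is a copy paired with $s$},\\
(U_t,0)&\text{otherwise}.
\end{cases}
$$
This source has the form (5), and so it is stationary.

For an interval $I$, let $F_k(I)$ be the number of double positions of band $k$ in $I$, minus the number of its blank positions in $I$, minus the number of its pairs contained in $I$. Put $F=\sum_kF_k$. From now on, $I=\{\tau,\dots,\tau+n-1\}$. By construction,
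$$
\text{given }\tau,\ V_0^{n-1}\text{ is uniform on a set of }2^{\,n+F(I)}\text{ words}. \tag{A.6}
$$

No pair of band $k$ crosses the boundary of a $k$-block, and a complete $k$-block contributes $\Xi(0,R)=0$ to $F_k(I)$. At most two blocks meet $I$ only in part. Each of them contributes a value of $\Xi$, up to the number of selected positions in at most two incomplete cells. By (A.5),
$$
F_k(I)=O\big(r_k\sqrt{\Lambda_k^*}\big), \tag{A.7}
$$
where $\Lambda_k^*$ is the largest length of a $k$-block that meets $I$.

**Step 5: The limit law of $F(I)$.** We show that $F(I)/\sqrt n\Rightarrow\nu$. Define $k=k(n)$ by $b_k\le\log n<b_{k+1}$, and put $\rho=\sqrt{r_k}$.

For $j\in\{k,k+1\}$, let $G_j$ be the event that the $j$-block containing $\tau$ has the following three properties:

- its parameters satisfy $2^\rho\ell\le n\le2^{-\rho}\Lambda$;
- it contains $I$;
- neither endpoint of $I$ lies in the head of one of its cells.

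The events $G_k$ and $G_{k+1}$ are disjoint, because they place $\lambda_k(\tau)$ on opposite sides of $\log n$.

Each $\lambda_j(\tau)$ is uniform on $r_j$ consecutive integers. Hence, with probability $1-O(\rho/r_k)$, all of $\lambda_{k-1}(\tau),\lambda_k(\tau),\lambda_{k+1}(\tau)$ are at distance at least $\rho$ from $\log n$. Since $\lambda_{k-1}<\log n<\lambda_{k+1}$, the first property then holds for $j=k$ or for $j=k+1$.

Given $\lambda_{j-1}(\tau)$ and $\lambda_j(\tau)$, the position of $\tau$ in its $j$-block is uniform. When the first property holds, the other two therefore fail with conditional probability at most $2^{-\rho}+2\ell^{-1/4}$. It follows that $\Pr(G_k\cup G_{k+1})\to1$. On this union, let $J$ be the index for which $G_J$ occurs, and let $\ell,\Lambda,R$ refer to the $J$-block containing $I$.

*Band $J$.* Suppose that the endpoints of $I$ lie in cells $i$ and $i'$. Then $1\le i<i'$ and $|(i'-i)\ell-n|\le\ell\le2^{-\rho}n$. The interval $I$ contains the heads of cells $i+1,\dots,i'$ and meets no other head of this band. Hence $F_J(I)=\Xi(i,i')$. Since $R^2\le(k+1)^4=o(\sqrt n)$, (A.4) gives
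$$
\frac{F_J(I)}{\sqrt n}=\big(1+O(2^{-\rho})\big)\frac{\xi^{r_J,R}_{m_J(\tau)}(i,i')}{\sqrt{i'-i}}+o(1).
$$
For each $j$, the event $G_j$ and the numbers $R,i,i'$ depend only on the digits of $\tau$ below position $b_{j+3}$. The index $m_j(\tau)$ is uniform and independent of these digits. By (A.2), $F_J(I)/\sqrt n\Rightarrow\nu$.

*Lower bands.* The $(J-1)$-blocks that meet $I$ have length $\ell$. For $j\le J-2$, every $j$-block has length at most $2^{b_{j+1}}\le2^{-(J-2-j)}\ell$. By (A.7),
$$
\sum_{j<J}|F_j(I)|=O(r_k\sqrt\ell)=O(r_k2^{-\rho/2}\sqrt n)=o(\sqrt n).
$$

*Higher bands.* For $j>J$, the cell of band $j$ containing $\tau$ is a dyadic interval of length at least $\Lambda$, so it contains $I$. A head is an initial segment of its cell. Thus $F_j(I)=0$ unless $\tau$ itself lies in that head. This happens for some $j>k$ with probability at most $\sum_{j>k}2^{-b_{j-1}/4}$, which tends to zero.

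Combining the three cases gives
$$
F(I)/\sqrt n\Rightarrow\nu. \tag{A.8}
$$

**Step 6: Removal of the conditioning.** Let $h=\lceil2\log n\rceil$, and let $A$ be the event that no position of $I$ is divisible by $2^h$. Then $\Pr(A)\ge1-1/n$. On $A$, the interval $I$ contains no selected position of any band $j\ge h$.

Let $Q$ be the largest of $2^h$ and the periods $P_j$ with $k_0\le j<h$, and put $T=\tau\bmod Q$. We have $\log Q=O(\log n\log\log n)$. The variable $T$ determines the event $A$, and on $A$ it determines the conditional law in (A.6). Writing $\mathbf v=V_0^{n-1}$, we therefore have
$$
-\log P(\mathbf v\mid T)=n+F(I)\qquad\text{on }A .
$$

Since $T$ is uniform on $Q$ values, $P(\mathbf v)\ge P(\mathbf v\mid T)/Q$. Also $E[P(\mathbf v)/P(\mathbf v\mid T)]\le1$, so $P(\mathbf v)\le nP(\mathbf v\mid T)$ with probability at least $1-1/n$. Hence, with probability tending to one,
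$$
-\log n\le-\log P(\mathbf v)-n-F(I)\le\log Q .
$$
Both bounds are $o(\sqrt n)$. The lemma now follows from (A.8) and stationarity. ∎
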